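\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\def\V{\mathbb{C}}
\def\F{\mathcal{F}}
\def\D{\mathcal{D}}
\def\cS{\mathcal{S}}
\def\tf{\tilde{f}}

\title{Zipper revisited: An elementary proof of asymptotic linearity\\ for uniformly Hadamard differentiable criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Zipper test of Chen, Jia, Wang and Zou compares the predictiveness of two model classes on overlapping testing splits. Its validity rests on an asymptotic linearity theorem. The existing proof imports a general cross-fitting theorem and, with it, the functional delta method and weak convergence of the empirical process. We give a short, self-contained proof from Markov's inequality, a diagonal subsequence and the scalar central limit theorem. As in the original, the distribution, the number of folds and the overlap are fixed; the criterion is flat to first order at the optimal predictor and locally uniformly Hadamard differentiable in the distribution; the fitted predictors converge faster than $n^{-1/4}$; and their influence functions are centered and converge in mean square. Our differentiability condition is implied by the one printed in the original. It admits limiting directions that are not finite signed measures, and a counterexample shows that the theorem fails if these are left out.
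\end{abstract}

\section{Introduction}

Suppose that two classes of predictors of $Y\in\mathbb{R}$ given $X\in\mathbb{R}^p$ are fitted by black box algorithms, and that we wish to know whether the larger class predicts better. Evaluating both fits on the same testing data gives a degenerate statistic under the null hypothesis, while evaluating them on disjoint data costs power. The \textit{Zipper} device of \citet{chen} lets the two testing splits overlap in part. The size and power of the resulting test are derived from their Theorem 1, on \textit{asymptotic linearity}. The purpose of this note is to prove that theorem by elementary means.

\subsection{Predictiveness comparison on overlapping splits}

Let $Z_1,\ldots,Z_n$ be independent copies of $Z=(Y,X)\sim P$. A criterion $\V(\tf,P)$ measures how well $\tf$ predicts under $P$. Let $f$ and $f_\cS$ maximize it over the classes $\F$ and $\F_\cS\subseteq\F$. The quantity of interest is $\psi_\cS=\V(f,P)-\V(f_\cS,P)$.

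Fix $K\ge2$ and $\tau\in[0,1)$, and put
\[
n_\tau=n/(2-\tau),\qquad w_a=w_b=1-\tau,\qquad w_o=\tau .
\]
Independently of the data, the indices are divided into $K$ folds, and fold $k$ into three blocks $\D_{k,a},\D_{k,b},\D_{k,o}$ of prescribed sizes $|\D_{k,I}|=\{1+o(1)\}w_In_\tau/K$. The factor $1+o(1)$ allows for rounding. Let $P_{k,n,I}$ be the empirical distribution of the block $\D_{k,I}$, and let $f_{k,n}$ and $f_{k,n,\cS}$ be estimators of $f$ and $f_\cS$ trained outside fold $k$. The Zipper statistic is
\begin{equation}\label{eq:stat}
\psi_{n,\cS}=\frac1K\sum_{k=1}^K\bigg\{\sum_{I\in\{a,o\}}w_I\V(f_{k,n},P_{k,n,I})-\sum_{I\in\{b,o\}}w_I\V(f_{k,n,\cS},P_{k,n,I})\bigg\},
\end{equation}
where the empty blocks $\D_{k,o}$ are omitted if $\tau=0$.

\subsection{The remainder issue}

If $\V$ is a negative expected loss, each term of \eqref{eq:stat} is a sample mean given the training data. In general $\V$ is nonlinear in the distribution, and one must show that the error of linearizing it is $o_P(n^{-1/2})$. Hadamard differentiability controls this error along \emph{convergent} sequences of directions. The directions that occur here are empirical processes, which fluctuate as the sample grows. Passing from the former to the latter is the main difficulty in the theorem.

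\subsection{Existing proofs}

\citet{chen} quote the expansion of each term of \eqref{eq:stat} from Theorem 2 of \citet{wgsc} and add up the results. For a fitted predictor $\hat f$ and an empirical distribution $P_m$, the analysis of \citet{wgsc} starts from the oracle term $\V(f,P_m)-\V(f,P)$. This term is treated by the functional delta method, which relies on Donsker's theorem in $\mathbb{R}^{p+1}$ and on weak convergence in a function space \citep[Chapters 18--20]{vdv}. Besides a bias term, there remains the double difference
\[
\{\V(\hat f,P_m)-\V(\hat f,P)\}-\{\V(f,P_m)-\V(f,P)\},
\]
for which the criterion is linearized at both $\hat f$ and $f$. Recent work such as \citet{zhao} continues to quote this theory, and we know of no other proof for general criteria under these conditions. For average losses, \citet{bayle} prove asymptotic linearity under stability assumptions.

\section{A direct argument}

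\subsection{One expansion, at the fitted predictor}

Write $\dot\V(\tf,P;h)$ for the G\^ateaux derivative of $\V(\tf,\cdot)$ at $P$ in the direction $h$, and $\delta_z$ for the point mass at $z$. Define
\[
\phi(z)=\dot\V(f,P;\delta_z-P),\quad
\phi_\cS(z)=\dot\V(f_\cS,P;\delta_z-P),\quad
a_{k,n}(z)=\dot\V(f_{k,n},P;\delta_z-P)-\phi(z).
\]
The oracle term need not be introduced at all. Let $P_m$ be the empirical distribution of a block of size $m$ in fold $k$, and write $P_mg=\int g\,dP_m$. Linearity of the derivative gives $\dot\V(f_{k,n},P;P_m-P)=P_m\phi+P_ma_{k,n}$, and therefore
\begin{equation}\label{eq:identity}
\begin{aligned}
\V(f_{k,n},P_m)-\V(f,P)-P_m\phi
&=\{\V(f_{k,n},P)-\V(f,P)\}+P_ma_{k,n}\\
&\quad+\{\V(f_{k,n},P_m)-\V(f_{k,n},P)-\dot\V(f_{k,n},P;P_m-P)\}.
\end{aligned}
\end{equation}
The first term on the right is of second order, and the second has small conditional variance. For the third, we do not need the empirical process to converge in law. It is enough that, on events of high probability, every sequence of its realizations with growing sample size has a Cauchy subsequence. A union bound over quantile grids provides such events.

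\subsection{Asymptotic linearity}

These three estimates yield Theorem 1 of \citet{chen}. Let $\D_I=\bigcup_k\D_{k,I}$.

\begin{theorem}[Asymptotic linearity]\label{thm}
Fix $P$, $K$ and $\tau\in[0,1)$, and adopt the conventions of the Appendix. Suppose that $(P,\F,f,f_{k,n})$ and $(P,\F_\cS,f_\cS,f_{k,n,\cS})$ satisfy Conditions (C1)--(C4) listed there. Then
\begin{equation}\label{eq:linear}
\psi_{n,\cS}-\psi_\cS=\frac1{n_\tau}\bigg[\sum_{i\in\D_a}\phi(Z_i)-\sum_{i\in\D_b}\phi_\cS(Z_i)+\sum_{i\in\D_o}\{\phi(Z_i)-\phi_\cS(Z_i)\}\bigg]+o_P(n^{-1/2}),
\end{equation}
and
\[
n_\tau^{1/2}(\psi_{n,\cS}-\psi_\cS)\overset{d}{\to}N\big(0,\ (1-\tau)(\sigma^2+\sigma_\cS^2)+\tau\eta_\cS^2\big),
\]
where $\sigma^2=\int\phi^2\,dP$, $\sigma_\cS^2=\int\phi_\cS^2\,dP$ and $\eta_\cS^2=\int(\phi-\phi_\cS)^2\,dP$.
\end{theorem}

The whole proof is in Section \ref{sec:proof} of the Supplementary material. It allows $P$ to have atoms and any of the variances to vanish, and it does not distinguish $\psi_\cS=0$ from $\psi_\cS>0$.

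\begin{remark}
The ingredients are classical. The three estimates have counterparts in \citet{wgsc}, and the final summation over blocks is that of \citet{chen}. The conditional variance bound is standard in cross-fitting; see \citet{dml} and Lemma 1 in \citet{kennedy}. Controlling a von Mises remainder by compactness goes back to \citet{reeds} and \citet{fernholz}. The grid argument is Kolmogorov's chaining with brackets, as used for empirical measures by \citet{dudley}. The saving lies in what is dropped: the oracle expansion, the double difference, the Gaussian limit process, and weak convergence and the delta method in function spaces.
\end{remark}

\subsection{The differentiability condition}\label{sec:C2}

Let $\mathcal H$ be the space of signed measures $h=c(P_1-P_2)$ generated by the model, with norm $\|h\|_\infty=c\sup_z|F_1(z)-F_2(z)|$, where $F_i$ is the distribution function of $P_i$. For a given $\delta>0$, set
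\begin{equation}\label{eq:R}
R(Q)=\sup_{\tf\in\F:\|\tf-f\|_\F<\delta}\big|\V(\tf,Q)-\V(\tf,P)-\dot\V(\tf,P;Q-P)\big|.
\end{equation}
Condition (C2) asks that $R(P+\epsilon_jh_j)=o(|\epsilon_j|)$ whenever $\epsilon_j\to0$ and the distribution functions of $h_j\in\mathcal H$ converge uniformly. We do not require the limit to lie in $\mathcal H$. The earlier papers do, so we compare with each of their statements.

In the arXiv text of \citet{chen}, the norm is printed without the factor $c$. Taken as printed, their condition implies ours. Indeed, suppose that $Q_j$ are distributions in the model with $\|Q_j-P\|_\infty\to0$ and $R(Q_j)>0$. Put $\epsilon_j=\min\{1/j,R(Q_j)\}$ and $h_j=(Q_j-P)/\epsilon_j$. Then $h_j\to0$ in the printed sense, while $R(P+\epsilon_jh_j)\ge\epsilon_j$. The printed condition therefore forces $R$ to vanish near $P$, and (C2) follows.

The omission of $c$ is presumably a misprint, since \citet{wgsc} include it. But $\mathcal H$ is not complete in general, and it does not contain the paths of the Brownian bridge. With $c$ restored and the limit confined to $\mathcal H$, the functional delta method does not apply, and the conclusion itself can fail.

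\begin{proposition}\label{prop}
Suppose that (C2) is required only for sequences $h_j$ that converge to an element of $\mathcal H$. Then there is an example that satisfies all the hypotheses of Theorem \ref{thm} and violates \eqref{eq:linear} for every $K\ge2$ and $\tau\in[0,1)$.
\end{proposition}

Thus, once the factor $c$ is restored, admitting limits outside $\mathcal H$ corrects the statement, and every proof needs some such correction. The example is given in Section \ref{sec:counter} of the Supplementary material and plays no part in the proof of Theorem \ref{thm}.

\begin{remark}
For criteria of the form $\V(\tf,Q)=E_Q\,g\{Y,\tf(X)\}$, such as those based on squared or cross-entropy loss, $R$ vanishes identically. All versions of (C2) then hold, and only the first two terms on the right of \eqref{eq:identity} need to be bounded.
\end{remark}

\section{Concluding remarks}

Under (C1)--(C4), asymptotic linearity of the Zipper statistic follows from one identity and three elementary estimates. The overlap enters only when the blocks are added up. Our argument, like the original theorem, keeps $P$, $K$ and $\tau$ fixed. Letting the dimension grow or $\tau$ tend to one would call for quantitative control of $R$, which we have not pursued.

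\section*{Appendix}

Let $\mathcal M$ be a class of distributions on $\mathbb{R}^d$, $d=p+1$, that contains $P$ and the empirical distributions. Let $\mathcal H=\{c(P_1-P_2):c\ge0,\ P_1,P_2\in\mathcal M\}$, assumed to be a linear space, with $\|h\|_\infty=\sup_z|h((-\infty,z])|$. Intervals in $\mathbb{R}^d$ are taken coordinatewise. The class $\F$ carries a norm $\|\cdot\|_\F$.

We follow the usual conventions for influence functions, which the earlier proofs use tacitly. The derivative $\dot\V(\tf,P;h)$ is linear in $h$, the function $z\mapsto\dot\V(\tf,P;\delta_z-P)$ has $P$-mean zero, and $\sigma^2$ and $\sigma_\cS^2$ are finite. Remark \ref{rmk:center} shows that the centering cannot be dropped. The conditions on $(P,\F,f,f_{k,n})$ are as follows.

\begin{enumerate}
\item[(C1)] For some $C>0$, every sequence $\tf_j\in\F$ with $\|\tf_j-f\|_\F\to0$ eventually satisfies $|\V(\tf_j,P)-\V(f,P)|\le C\|\tf_j-f\|_\F^2$.
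\item[(C2)] For some $\delta>0$, the remainder \eqref{eq:R} satisfies $R(P+\epsilon_jh_j)/|\epsilon_j|\to0$ whenever $0\ne\epsilon_j\to0$, the sequence $h_j\in\mathcal H$ is Cauchy for $\|\cdot\|_\infty$, and $P+\epsilon_jh_j\in\mathcal M$.
\item[(C3)] $\|f_{k,n}-f\|_\F=o_P(n^{-1/4})$ for every $k$.
\item[(C4)] $\int a_{k,n}^2\,dP=o_P(1)$ for every $k$.
\end{enumerate}

Conditions (C1), (C3) and (C4) are those of \citet{chen}. Condition (C2) is discussed in Section \ref{sec:C2}.

\appendix

\begin{center}
\Large\bf Supplementary material
\end{center}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm}}\label{sec:proof}

\begin{lemma}\label{lem}
Assume (C2), and let $P_m$ be the empirical distribution of $m\ge4$ independent draws from $P$. For every $\gamma>0$ there are events $B_m$ with $\Pr(B_m)\ge1-\gamma$ such that $\sup_{B_m}m^{1/2}R(P_m)\to0$.
\end{lemma}

\begin{proof}
For $l\ge0$, cut each axis at the marginal quantiles of $P$ of orders $i4^{-l}$, $0<i<4^l$. This gives nested partitions of $\mathbb{R}^d$, the $l$th having at most $4^{dl}$ cells $[s,t)$, with possibly infinite endpoints. For $z\in[s,t)$, put $O_l(z)=(-\infty,s]$ and $O_l'(z)=(-\infty,t)$. The open interval between consecutive cuts has marginal probability at most $4^{-l}$, so
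\[
\emptyset=O_0(z)\subseteq O_1(z)\subseteq\cdots\subseteq(-\infty,z]\subseteq O_l'(z),
\qquad P\{O_l'(z)\setminus O_l(z)\}\le d4^{-l}.
\]
For $l\ge1$, let $\mathcal A_l$ consist of the sets $O_l(z)\setminus O_{l-1}(z)$ and $O_l'(z)\setminus O_l(z)$, $z\in\mathbb{R}^d$. It has at most $2\cdot4^{dl}$ members, each of probability at most $d4^{1-l}$. Put $h_m=m^{1/2}(P_m-P)$, $L=\lfloor\log_4m\rfloor$ and
\[
B_m=\big\{|h_m(A)|\le M2^{-l/2}\text{ for all }1\le l\le L\text{ and }A\in\mathcal A_l\big\}.
\]
For such $l$ and $A$, the inequalities $2^l\le m^{1/2}$ and $e^x\le1+x+x^2$ for $|x|\le1$ give
\[
E\exp\{\pm2^lh_m(A)\}\le\{1+4^lP(A)/m\}^m\le e^{4d}.
\]
By Markov's inequality, $\Pr(B_m^c)\le\sum_{l\ge1}4^{dl+1}\exp(4d-M2^{l/2})$. Fix $M$ so large that this sum is at most $\gamma$.

For $D\subseteq A$, monotonicity of $P_m$ and $P$ gives $|h_m(D)|\le|h_m(A)|+m^{1/2}P(A)$. Apply this with $D=(-\infty,z]\setminus O_L(z)$ and $A=O_L'(z)\setminus O_L(z)$, using $m^{1/2}<2^{L+1}$, and add the increments from level $l$ to level $L$. On $B_m$ we obtain, for all $z$ and $0\le l\le L$,
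\begin{equation}\label{eq:chain}
\big|h_m((-\infty,z])-h_m(O_l(z))\big|
\le M\sum_{i>l}2^{-i/2}+M2^{-L/2}+2d\,2^{-L}\le(4M+2d)2^{-l/2}.
\end{equation}

If the lemma fails, there are $m_j\to\infty$ and outcomes in $B_{m_j}$ at which $m_j^{1/2}R(P_{m_j})$ stays bounded away from zero. Evaluate $h_{m_j}$ at these outcomes. By \eqref{eq:chain} with $l=0$, the norms $\|h_{m_j}\|_\infty$ are bounded, so a diagonal subsequence converges on each of the countably many sets $O_l(z)$. Each level has only finitely many such sets, so along this subsequence \eqref{eq:chain} gives
\[
\limsup_{i,j\to\infty}\|h_{m_i}-h_{m_j}\|_\infty\le2(4M+2d)2^{-l/2}\quad\text{for every }l.
\]
The subsequence is therefore Cauchy, which contradicts (C2) with $\epsilon_j=m_j^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
The partition is independent of the data, so after relabeling we may regard the blocks as fixed. Take a nonempty block $\D_{k,I}$, whose size $m$ is of exact order $n$. Each term on the right of \eqref{eq:identity} is $o_P(n^{-1/2})$, for the following reasons.
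\begin{enumerate}
\item[(i)] The inequality in (C1) holds on a neighborhood of $f$, since otherwise a sequence of violations would converge to $f$. The first term is thus $o_P(n^{-1/2})$ by (C3).
\item[(ii)] Given $f_{k,n}$, the second term is an average of $m$ independent centered variables. For $t>0$, conditional Chebyshev's inequality, (C4) and bounded convergence give
\[
\Pr(m^{1/2}|P_ma_{k,n}|>t)\le E\min\Big\{1,\ t^{-2}\!\int a_{k,n}^2\,dP\Big\}\to0.
\]
\item[(iii)] By (C3), with probability tending to one the third term is at most $R(P_m)$ in absolute value. Lemma \ref{lem} applies.
\end{enumerate}
Since $w_I/(Km)=\{1+o(1)\}/n_\tau$ and $\sum_{i\in\D_{k,I}}\phi(Z_i)=O_P(n^{1/2})$, it follows that
\[
\frac{w_I}{K}\{\V(f_{k,n},P_{k,n,I})-\V(f,P)\}=\frac1{n_\tau}\sum_{i\in\D_{k,I}}\phi(Z_i)+o_P(n^{-1/2}).
\]
The same holds for the restricted class. Substituting these finitely many expansions into \eqref{eq:stat}, and using $w_a+w_o=w_b+w_o=1$, proves \eqref{eq:linear}.

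The three sums in \eqref{eq:linear} are independent. The sum over $\D_I$ has $\{1+o(1)\}w_In_\tau$ independent, identically distributed, centered terms. Divided by $n_\tau^{1/2}$, the sums therefore converge to independent centered normal variables with variances $(1-\tau)\sigma^2$, $(1-\tau)\sigma_\cS^2$ and $\tau\eta_\cS^2$. This gives the stated limit.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{sec:counter}

Let $X$ be constant and $Y$ uniform on $(0,1]$, and let $\mathcal M$ consist of all distributions of $Y$ on $(0,1]$. For a finite partition $\Pi$ of $(0,1]$ into half-open intervals, put $v_\Pi(h)=\sum_{J\in\Pi}|h(J)|$. We use two classical facts. By the multinomial central limit theorem, $v_\Pi\{m^{1/2}(P_m-P)\}$ converges in law to the variation over $\Pi$ of a Brownian bridge. Along the dyadic partitions, the latter tends to infinity almost surely. Hence for each $l\ge1$ there are a partition $\Pi_l$ and an integer $m_l$ such that
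\[
\Pr\big[v_{\Pi_l}\{m^{1/2}(P_m-P)\}\le l\big]\le2^{-l-1}\quad\text{for all }m\ge m_l.
\]
Set $r(Q)=m^{-1/2}$ if $Q$ is uniform on $m$ distinct points and $v_{\Pi_l}\{m^{1/2}(Q-P)\}>l$ for every $l$ with $m_l\le m$. Otherwise set $r(Q)=0$. Then $r(P)=0$ and, by a union bound,
\begin{equation}\label{eq:half}
\Pr\{r(P_m)=m^{-1/2}\}\ge1/2\quad\text{for every }m.
\end{equation}

We claim that $r(P+\epsilon_jh_j)=o(|\epsilon_j|)$ whenever $\epsilon_j\to0$ and $h_j\to h\in\mathcal H$. If not, then along a subsequence $Q_j=P+\epsilon_jh_j$ is uniform on $s_j$ points and $r(Q_j)=s_j^{-1/2}\ge\gamma|\epsilon_j|$ for some $\gamma>0$. As $1/(2s_j)\le\|Q_j-P\|_\infty\to0$, we have $s_j\to\infty$. For each fixed $l$ and all large $j$, therefore,
\[
v_{\Pi_l}(h_j)=\frac{v_{\Pi_l}\{s_j^{1/2}(Q_j-P)\}}{s_j^{1/2}|\epsilon_j|}>\gamma l.
\]
Letting $j\to\infty$ gives $v_{\Pi_l}(h)\ge\gamma l$ for every $l$. This is impossible for a finite signed measure, and the claim follows.

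Now take the classes of constant predictors $\F=\mathbb{R}$ and $\F_\cS=\{0\}$, and the criterion
\[
\V(\theta,Q)=-E_Q(Y-\theta)^2+\theta\,r(Q).
\]
Then $f=1/2$ and $f_\cS=0$, and (C1) holds with $C=1$. By the claim, $\V$ has the same G\^ateaux derivative as the negative squared loss, so the conventions hold, and (C2) holds for sequences with a limit in $\mathcal H$. Choose $f_{k,n}=f$ and $f_{k,n,\cS}=f_\cS$, so that (C3) and (C4) are trivial. Up to $o_P(n^{-1/2})$, the left side of \eqref{eq:linear} exceeds the linear term by
\[
\frac1{2K}\sum_{k=1}^K\sum_{I\in\{a,o\}}w_I\,r(P_{k,n,I})\ \ge\ \frac{1-\tau}{2K}\,r(P_{1,n,a}).
\]
By \eqref{eq:half}, this is at least $(1-\tau)n^{-1/2}/(2K)$ with probability at least $1/2$. Hence \eqref{eq:linear} fails. \qed

\begin{remark}\label{rmk:center}
The same setting shows that the centering convention is needed. Replace $\theta\,r(Q)$ by $\theta(\theta-1/2)\sum_yQ(\{y\})$, which is linear in $Q$, and take $f_{k,n}=1/2+n^{-1/3}$. Then $R\equiv0$ and (C1)--(C4) hold, but the influence function at $f_{k,n}$ is not centered. The total mass of the atoms is $0$ under $P$ and $1$ under every empirical distribution, so $\psi_{n,\cS}$ acquires a bias of order $n^{-1/3}$.
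\end{remark}

\end{document}
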